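# Mutual Information from Fewer Samples than Parameters in Non-Negative Density-Ratio Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study mutual information (MI) when the density ratio is a non-negative combination of $b$ known non-negative basis functions and the marginals are arbitrary and unknown. Learning such a ratio can require order $b$ samples. We prove that $o(b)$ samples suffice to estimate MI, uniformly over all bases, under a second-moment bound on the positive part of the log-ratio. For normalized bases with bounded coefficients, the worst-case sample complexity at small fixed accuracy is $\Theta(b/\log b)$. For bounded ratios, the worst-case sample complexity of testing independence against MI at least $\delta\le\log 2$ is $\Theta(b^{4/5}/\delta)$. If the coefficients may be negative, both tasks can require order $b$ samples.

## I. INTRODUCTION

Let $P$ be the joint distribution of $(X,Y)$ and $Q$ the product of its marginals. The MI of $X$ and $Y$ is

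$$I:=E_P\log w,\qquad w:=dP/dQ .$$

Suzuki, Sugiyama and Tanaka [1] argued that MI should be estimated without solving the harder problem of density estimation. Their method, Maximum Likelihood Mutual Information (MLMI), fits the model

$$w(x,y)=\sum_{l=1}^b\alpha_l\varphi_l(x,y),\qquad \alpha_l\ge0,\quad\varphi_l\ge0, \tag{1}$$

and averages the logarithm of the fitted ratio. They also suggested that the non-negativity and normalization constraints act as a regularizer.

This raises two questions. Is learning the ratio itself harder than estimating MI? And what is the sign constraint worth? We show that MI can be estimated, and dependence detected, before the ratio can be learned, and that this depends on the sign constraint. The table gives the required sample sizes in the worst case over bases and marginals, for a correctly specified model and a bounded ratio.

| Task | $\alpha\ge0$ | $\alpha$ of either sign |
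|---|---|---|
| Learn $w$ to small fixed accuracy | $\Omega(b)$ | $\Omega(b)$ |
| Estimate $I$ to small fixed accuracy | $o(b)$ and $\Omega(b/\log b)$ | $\Omega(b)$ |
| Test $I=0$ against $I\ge\delta$, for $\delta\le\log2$ | $\Theta(b^{4/5}/\delta)$ | $\Omega(b/\delta)$ |

Sublinear bounds are known for contingency tables, where the basis functions are indicators of disjoint cells. Here they may overlap arbitrarily and need not be smooth or bounded. Overlap changes the answer: the testing exponent is $2/3$ for tables and $4/5$ in general.

## II. NEW MI ESTIMATOR

This section sets up the problem and develops the two components of the estimator.

**Formulation:** We observe $n$ i.i.d. pairs $z=(x,y)$ from $P$ on a product of measurable spaces. A *basis* is a known vector $\varphi$ of $b$ finite non-negative measurable functions. Let $\mathcal P(\varphi)$ be the set of $P\ll Q$ for which (1) holds $Q$-almost everywhere. Bounds on $w$ are also meant almost everywhere. Procedures may be randomized, and $\|\cdot\|$ is the $\ell^2$ norm.

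Three pairs yield one draw from $P$ and an independent draw from $Q$. Constant factors in $n$ do not matter in our upper bounds, so we use a bounded number of independent samples of size $n$ from each.

Let $R$ be the law of $(z,s)$, where $s$ is a fair bit, $z\sim P$ if $s=1$, and $z\sim Q$ if $s=0$. We also use a sample from $R$ of Poisson size with mean $n$. If this size exceeds $2n$, the estimator outputs $0$. That event has probability $e^{-\Omega(n)}$ and cannot cause overestimation, and $I$ is bounded on the classes below. We therefore ignore it.

For $\varepsilon\in(0,1)$ and $g\ge0$, put

$$\ell(g,1):=2\log(g+\varepsilon),\qquad \ell(g,0):=2(1-g-\varepsilon).$$

This score is concave in $g$, and $|\ell'|\le G:=2/\varepsilon$. The inequality $\log u\le u-1$ gives the variational bound of [2]:

$$J(g):=E_R\,\ell(g(z),s)=E_P\log(g+\varepsilon)-E_Q(g+\varepsilon)+1\le I. \tag{2}$$

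**Rescaling the Basis:** When $n\ll b$, most basis functions may vanish on the whole sample, so their scales are unknown. We cut each one into a body and dyadic shells. Given $p\in\{1,2\}$ and $z_1,\dots,z_n\sim Q$, let $S_l:=(\sum_i\varphi_l(z_i)^p)^{1/p}$ and

$$\psi_{l,*}:=\frac{\varphi_l}{S_l}1\{0<\varphi_l\le S_l\},\qquad
\psi_{l,j}:=\frac{\varphi_l}{2^j}1\{\varphi_l>S_l,\ 2^{j-1}<\varphi_l\le2^j\}\quad(j\in\mathbb Z).$$

We write $t$ for either kind of index and set $\psi_{l,*}:=0$ if $S_l=0$.

*Lemma 1:* (a) For an independent $z\sim Q$, we have $E\sum_t\psi_t(z)^p\le2b/n$.

(b) Let $g=\alpha\cdot\varphi$ with $\alpha\ge0$, and let $\eta>0$. There is $\theta\ge0$ such that $\theta\cdot\psi\le g$, with equality wherever $g\le\eta$, and

$$\sum_l\theta_{l,*}^p\le\sum_ig(z_i)^p,\qquad \theta_{l,j}\le2\eta,\qquad\sum_{l,j}\theta_{l,j}^p\le2(2\eta)^pb .$$

*Proof:* For each $l$, at most one $\psi_{l,\cdot}(z)$ is nonzero. Its $p$th power is at most $2\varphi_l(z)^p/(\varphi_l(z)^p+S_l^p)$, where $0/0:=0$. By exchangeability this has mean at most $2/(n+1)$.

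For (b), take $\theta_{l,*}:=\alpha_lS_l$ and $\theta_{l,j}:=\alpha_l2^j1\{\alpha_l2^{j-1}<\eta\}$. Non-negativity gives $\alpha_l\varphi_l\le g$, so every omitted shell vanishes on $\{g\le\eta\}$. It also gives $\sum_l(\alpha_l\varphi_l)^p\le g^p$, which bounds the body coefficients. The shell coefficients form geometric series. ∎

**Extrapolating the Learning Curve:** Cross validation estimates the score of a learner that has fewer than $n$ samples [1, Theorem 7]. The next result estimates the score of a learner that has, in effect, order $nL$ samples. The price is a factor exponential in $L$ in the stochastic error.

*Proposition 1:* For $K\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(K,\varepsilon)\ge2$ with the following property. Let $a=(a_t)$ be a known countable family of non-negative functions with $\sum_ta_t\le1$. Let $\mathcal H$ be a known finite set of functions with values in $[0,K]$, and let $L\ge1$ be an integer. There is a statistic $V$ of a Poisson$(n)$ sample from $R$ such that, for every $P$, every $h\in\mathcal H$ and every $\theta$ with entries in $[0,K]$,

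$$E(V-I)_+\le r,\qquad E\big(J(h+\theta\cdot a)-V\big)_+\le\varepsilon+r+\frac{C\|\theta\|^2}{nL},$$

where $r:=C^L\sqrt{\log(2|\mathcal H|)/n}$.

*Proof:* Set

$$\gamma:=\frac{\varepsilon}{2G^2},\qquad\Lambda:=\lceil(4GK/\varepsilon)^2\rceil,\qquad T:=\Big\lceil\frac{32K^2}{\gamma\varepsilon}\Big\rceil .$$

Step 2 defines an integer $N$ that depends only on $\Lambda$ and $T$. Split the sample into $N+2$ independent Poisson parts of mean size $n_0:=n/(N+2)$. To *draw an index at $z$* means to choose $t$ with probability $a_t(z)$, and no index with the remaining probability.

*Step 1: Flattening.* Draw an index at each point of the first part, and let $N_t$ count the draws of $t$. Replace $a_t$ by $1+N_t$ copies of $a_t/(1+N_t)$, each with coefficient $\theta_t$. This leaves $\theta\cdot a$ unchanged. From now on $a$ is the new family, $\tilde\theta$ is its coefficient vector, and $m_t:=E_Ra_t$. A Poisson variable $Z$ of mean $\lambda$ satisfies $E(1+Z)^{-1}\le1/\lambda$, so

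$$E\sum_tm_t^2\le1/n_0,\qquad E\|\tilde\theta\|^2\le\|\theta\|^2+K^2n_0. \tag{3}$$

Condition on the first part. Indices with $m_t=0$ are almost surely never drawn, and we omit them.

*Step 2: An ideal learner.* Let $R_t:=a_tR/m_t$. Suppose that an oracle, when asked about $t$, answers according to

$$O_t:=p_tR_t+(1-p_t)\delta_{\rm blank},\qquad p_t\in(0,1].$$

Define the following recursive procedures. Every call uses fresh randomness.

- $\mathrm{Coef}_0(t)$ returns $0$.
- $\mathrm{Pred}_i(z)$ draws an index at $z$ independently $\Lambda$ times. It returns $h(z)$ plus the average of $\mathrm{Coef}_i$ over these draws, counting a missing index as $0$.
- $\mathrm{Coef}_{i+1}(t)$ computes $c=\mathrm{Coef}_i(t)$ and asks the oracle about $t$. On a blank it returns $c$. On an answer $(z,s)$ it returns the projection of $c+\gamma\ell'(\mathrm{Pred}_i(z),s)$ onto $[0,K]$.

A *run* draws a root $(z,s)\sim R$ and outputs $T^{-1}\sum_{i=0}^{T-1}\ell(\mathrm{Pred}_i(z),s)$. The output is bounded in absolute value by some $\ell_0=\ell_0(K,\varepsilon)$. Let $v(h)$ be its mean. Given $z$, the predictions are independent of $s$, so $v(h)\le I$ by (2).

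The calls in a run form a subtree of a fixed finite tree. Number the oracle positions of the full tree $1,\dots,N$ in order of execution. The questions asked do not depend on $h$. For any choice of the $p_t$,

$$\Pr(\text{position }k\text{ is reached and asks about }t)\le m_t. \tag{4}$$

This follows by induction down the tree. An index drawn at a point with sub-probability law at most $R$ has law at most $(m_t)$. The non-blank answer to such an index has law at most $\sum_tm_tR_t\le R$.

Now put $g:=h+\tilde\theta\cdot a$, $\bar g_i(z):=E[\mathrm{Pred}_i(z)\mid z]$ and

$$\Phi_i:=\sum_t\frac{m_t}{p_t}E(\mathrm{Coef}_i(t)-\tilde\theta_t)^2 .$$

Projection does not increase the distance to $\tilde\theta_t$, and the increment is independent of $c$. Expanding the square therefore gives

$$\Phi_{i+1}\le\Phi_i+2\gamma E\big[(\bar g_i-g)(z)\,\ell'(\mathrm{Pred}_i(z),s)\big]+\gamma^2G^2,$$

where $(z,s)\sim R$. We have $E|\mathrm{Pred}_i(z)-\bar g_i(z)|\le K/\sqrt\Lambda$. By concavity, the expectation in the last display is thus at most $E\ell(\mathrm{Pred}_i(z),s)-J(g)+GK/\sqrt\Lambda$. Summing over $i<T$ yields

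$$J(g)-v(h)\le\frac{\Phi_0}{2\gamma T}+\frac\varepsilon2. \tag{5}$$

*Step 3: The answer probabilities.* For $x=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, define

$$F(x):=\frac1L\sum_{k=1}^L\sin^2(k\vartheta)=\sum_{j=1}^Lc_jx^j .$$

This is a polynomial because $2\sin^2(k\vartheta)=1-\mathsf T_k(1-2x)$, where $\mathsf T_k$ is the Chebyshev polynomial. The coefficients of $\mathsf T_k(1-2x)$ alternate in sign and have absolute sum $\mathsf T_k(3)\le6^k$. Hence $\sum_j|c_j|\le6^L$. Moreover,

$$\tfrac18\min(1,L^2x)\le F(x)\le1 .$$

For $L\vartheta\le\pi/2$, the lower bound follows from $\sin k\vartheta\ge2k\vartheta/\pi$. Otherwise it follows from $\sum_{k\le L}\cos2k\vartheta\le1/(2\sin\vartheta)\le L/2$.

Choose $p_t:=F(1-e^{-n_0m_t/L})$. Then $p_t\ge\min(1,Ln_0m_t)/16$, and (3) gives $E\Phi_0\le32K^2+16\|\theta\|^2/(Ln_0)$. By (5),

$$E(J(g)-v(h))_+\le\varepsilon+C\|\theta\|^2/(nL). \tag{6}$$

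*Step 4: Simulating the oracle with signed weights.* Assign one part of the sample to each position $k$. Split it into $L$ Poisson batches of equal mean, and draw an index at every point. Let $B_j$ indicate that batch $j$ contains a point with index $t$. If $B_1=1$, let $e$ be a uniformly chosen such point of batch 1. Put

$$q:=\sum_{j=1}^Lc_jB_1\cdots B_j,\qquad\widehat O_{k,t}:=q\,\delta_e+(1-q)\,\delta_{\rm blank}.$$

Note that $q=0$ when $B_1=0$. By Poisson splitting, these signed measures are independent over $(k,t)$, and $E\widehat O_{k,t}=O_t$.

Let $\widehat R$ put mass $1/n_0$ on each point of the last part. Define $V(h)$ as the integral of the output of a run, with $\widehat R$ at the root and $\widehat O_{k,t}$ at position $k$. This is a function of the data and our own randomization. Set $V:=\max_{h\in\mathcal H}V(h)$. In view of (6) and $v(h)\le I$, it remains to prove

$$E\max_h|V(h)-v(h)|\le r. \tag{7}$$

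*Step 5: Concentration.* We have $|\widehat O_{k,t}|\le7^LO^+_{k,t}$, where $O^+_{k,t}:=B_1\delta_e+\delta_{\rm blank}$. Under $\widehat R$ and the kernels $O^+$, let $\mu_k(t)$ be the total weight of the histories that reach position $k$ and ask about $t$. We claim that, given the first part,

$$E\sum_t\mu_k(t)^2\le4^N\Big(\frac1{n_0}+N\sum_tm_t^2\Big). \tag{8}$$

The left side is the expected weight of pairs of histories that ask the same question at position $k$. Each $O^+_{k,t}$ has mass at most 2, so pairs with the same root point contribute at most $4^N/n_0$.

Classify the other pairs by the first position $k'\le k$ at which they ask the same question. Their roots have mean measure $R\otimes R$. Before $k'$ they use distinct, hence independent, kernels. The mean of each kernel is at most $R_t+\delta_{\rm blank}$, which is twice an ideal oracle with $p_t=1/2$. By (4), each $k'$ contributes at most $4^N\sum_tm_t^2$. This proves (8).

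Let $V_k(h)$ use $\widehat R$, the simulated oracle at positions up to $k$, and the ideal oracle afterwards. Thus $V_N(h)=V(h)$, and

$$V_k(h)-V_{k-1}(h)=\sum_t\int f_{t,h}\,d(\widehat O_{k,t}-O_t).$$

Here $f_{t,h}$ is determined by the root part and the parts before position $k$, and $|f_{t,h}|\le\ell_07^{L(k-1)}\mu_k(t)$. Given those parts, the summands are independent, centered, and bounded by $3\ell_07^{LN}\mu_k(t)$. Hoeffding's maximal inequality and Jensen's inequality give

$$E\max_h|V_k(h)-V_{k-1}(h)|\le3\ell_07^{LN}\Big(2\log(2|\mathcal H|)\,E\sum_t\mu_k(t)^2\Big)^{1/2}.$$

Finally, $V_0(h)-v(h)$ is the integral against $\widehat R-R$ of a function bounded by $\ell_0$. Conditioning on the size of the root part and using the same inequality bounds its expected maximum modulus by $O(\ell_0\sqrt{\log(2|\mathcal H|)/n_0})$. Summing these bounds and using (3) and (8) proves (7). ∎

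## III. SAMPLE COMPLEXITY OF ESTIMATION

**General Models:** Proposition 1 handles many small coefficients, while a few large ones can be enumerated in $\mathcal H$. The proof below finds a wide range of intermediate sizes that can be discarded. Write $\log_+:=\max(\log,0)$.

*Theorem 1:* For every $\kappa>0$ there are sequences $M_n\to\infty$ and $\epsilon_n\to0$ with the following property. For every basis with $b\le nM_n$, there is an estimator $\widehat I$ from $n$ pairs such that

$$E|\widehat I-I|\le\epsilon_n\quad\text{for all }P\in\mathcal P(\varphi)\text{ with }E_P(\log_+w)^2\le\kappa .$$

Moreover, $E(\widehat I-I)_+\le\epsilon_n$ for every $P$, whether or not it belongs to the model.

*Proof:* Fix $\varepsilon\in(0,1/2)$ and $M\ge1$. We achieve both bounds with $(9+\sqrt\kappa)\varepsilon$ in place of $\epsilon_n$, for all $b\le Mn$ and all $n$ beyond a threshold depending only on $(\varepsilon,M,\kappa)$. Letting $\varepsilon\to0$ and $M\to\infty$ slowly then proves the theorem.

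Choose $\eta\ge1/\varepsilon$ with $2\kappa/\log\eta\le\varepsilon$. Suppose $0\le g\le w$. Then $\log(w/(g+\varepsilon))$ is at most $(w-g)/\varepsilon$ everywhere, and at most $2(\log w)^2/\log\eta$ on $\{w>\eta\}$. Hence

$$I-J(g)\le2\varepsilon+\frac\eta\varepsilon E_Q\big[(w-g)1\{w\le\eta\}\big]. \tag{9}$$

*Construction.* Put $\zeta:=\varepsilon^2/\eta$, $k:=\lceil1/\zeta\rceil$ and $K_0:=2M\eta/\zeta$. Build $\psi$ from a pilot sample with $p=1$, and set

$$\Omega:=\Big\{\sum_t\psi_t\le K_0\Big\},\qquad a_t:=\psi_t1_\Omega/K_0 .$$

Lemma 1(a) gives $EQ(\Omega^c)\le\zeta/\eta$. For $u>0$, let

$$\mathcal H_u:=\Big\{1_\Omega\min\Big(\eta,\ u\sum_l\nu_l\psi_{l,*}\Big):\ \nu\in\mathbb Z_{\ge0}^b,\ \sum_l\nu_l\le\frac n{\varepsilon u}\Big\}.$$

Counting integer vectors gives $n^{-1}\log|\mathcal H_u|\le(\varepsilon u)^{-1}\log(e+eM\varepsilon u)$, which tends to $0$ as $u\to\infty$.

Starting from $D_1:=2\eta$, choose the following constants successively for $i=1,\dots,k$. None depends on $n$.

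- Let $K_i:=K_0D_i$, and let $C_i:=C(K_i,\varepsilon)$ be the constant of Proposition 1.
- Choose an integer $L_i\ge C_iK_0^2D_i(1/\varepsilon+4\eta M)/\varepsilon$.
- Choose $u_i$ so large that $C_i^{L_i}\sqrt{\log(2|\mathcal H_{u_i}|)/n}\le\varepsilon/k$ for all large $n$.
- Let $D_{i+1}:=\max(2D_i,u_i/\zeta)$.

Let $V^{(i)}$ be the statistic of Proposition 1 for $(K_i,\varepsilon,a,\mathcal H_{u_i},L_i)$, computed from a sample independent of the pilot. The estimator is

$$\widehat I:=\max(0,V^{(1)},\dots,V^{(k)}).$$

Summing the first bound of Proposition 1 over $i$ gives $E(\widehat I-I)_+\le\varepsilon$ for every $P$.

*Underestimation.* Take $\theta$ from Lemma 1(b) with $g=w$. Since $E_Qw=1$, the event $\mathcal E:=\{\sum_l\theta_{l,*}\le n/\varepsilon\}$ has probability at least $1-\varepsilon$. Fix a pilot in $\mathcal E$. Because $\sum_t\theta_tE_Q\psi_t\le1$, some $i\le k$ satisfies

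$$\sum_{t:\,D_i<\theta_t\le D_{i+1}}\theta_tE_Q\psi_t\le\zeta .$$

Discard these coefficients.

All coefficients above $D_{i+1}$ are body coefficients. Round them down to multiples of $u_i$, which loses at most a fraction $\zeta$ of each. Let $h\in\mathcal H_{u_i}$ be the corresponding function.

For the remaining coefficients, put $\theta'_t:=K_0\theta_t1\{\theta_t\le D_i\}\in[0,K_i]$. Lemma 1(b) gives

$$\|\theta'\|^2\le K_0^2D_i(1/\varepsilon+4\eta M)\,n .$$

With $g:=h+\theta'\cdot a$, Proposition 1 therefore gives $E[(J(g)-V^{(i)})_+\mid\text{pilot}]\le3\varepsilon$.

We have $0\le g\le w$, and the cap in the definition of $h$ is inactive on $\{w\le\eta\}$. Thus

$$E_Q\big[(w-g)1\{w\le\eta\}\big]\le\eta Q(\Omega^c)+2\zeta .$$

By (9), $E[(I-J(g))1_{\mathcal E}]\le5\varepsilon$. Outside $\mathcal E$ we use $I-\widehat I\le I\le\sqrt\kappa$. Altogether, $E(I-\widehat I)_+\le(8+\sqrt\kappa)\varepsilon$. ∎

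The sequence $M_n$ from this proof grows extremely slowly, and the sets $\mathcal H_u$ are exponentially large. Theorem 1 is therefore a statement about samples and does not give a practical algorithm.

**Normalized Models:** Call a basis *normalized* if $\sum_l\varphi_l\le1$. Examples are B-splines, softmax features, and Gaussian kernels divided by their sum, in any dimension. With bounded coefficients, we obtain the exact order.

*Theorem 2:* (a) For $K\ge1$ and $\varepsilon>0$ there is $C'(K,\varepsilon)$ such that the following holds. For every normalized basis with $b\ge2$ and every $n\ge C'b/\log b$, some estimator satisfies $E|\widehat I-I|\le\varepsilon$ for all $P\in\mathcal P(\varphi)$ with coefficients at most $K$.

(b) There is $c>0$ such that, for all large $b$, some normalized basis has the following two properties, with suprema taken over $P\in\mathcal P(\varphi)$ with coefficients at most $2$.

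- If $n\le cb/\log b$, every MI estimator has $\sup_PE|\widehat I-I|\ge c$.
- If $n\le b/10$, every ratio estimator has $\sup_PE\|\widehat w-w\|_{L^1(Q)}\ge1/2$.

*Proof:* (a) Apply Proposition 1 with $a=\varphi$, $\theta=\alpha$, $\mathcal H=\{0\}$ and $L=\lfloor\log n/(4\log C)\rfloor$. Since $I-J(w)\le\varepsilon$,

$$E|V-I|\le2\varepsilon+O_{K,\varepsilon}\Big(n^{-1/4}+\frac b{n\log n}\Big).$$

Rescaling $\varepsilon$ proves the claim.

(b) Let $m:=\lfloor b/4\rfloor$, $X=(j,\sigma)\in\{1,\dots,m\}\times\{\pm1\}$ and $Y\in\{\pm1\}$. The basis consists of the cell indicators, padded with zeros. Below, $Y$ is uniform, so $w\le2$.

For the ratio bound, let $X$ be uniform and $Y=\sigma\tau_j$, with independent random signs $\tau_j$. At least half of the indices $j$ are unobserved. On their cells, $w$ is conditionally $0$ or $2$ with equal probability, which gives the bound.

For the MI bound we use moment matching as in [5]. Give the cell $((j,\sigma),y)$ weight $(1+\xi_j1\{y=\sigma\})/(6m)$, and divide by the total weight $W$ to obtain $P$. Then

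$$I=\frac1{3mW}\sum_jf(\xi_j),\qquad f(\xi):=(1+\xi)\log\frac{2+2\xi}{2+\xi}+\log\frac2{2+\xi}.$$

The function $f(\xi)/\xi$ takes values in $[0,\log2]$ and increases by more than $0.15$ from $\xi=1$ to $\xi=3$.

Let $d:=\lceil2\log_2m\rceil$. By Markov's derivative inequality, a polynomial of degree $d$ bounded by 1 on $[1,1+100d^2]$ changes by at most $0.04$ on $[1,3]$. So $f(\xi)/\xi$ cannot be approximated within $0.05$ on the former interval by a polynomial of degree $d$. By duality, there are probability measures $\nu_0,\nu_1$ on that interval with equal moments up to order $d$, whose means of $f(\xi)/\xi$ differ by at least $0.1$.

Draw the $\xi_j$ independently from $\xi^{-1}\nu_i(d\xi)$, completed by an atom at $0$. Both priors have mean 1 and the same first $d$ moments. As $m\to\infty$, we have $W\to1$ in probability, and $I$ concentrates under the two priors at values at least $1/30$ apart.

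Now observe Poisson cell counts with means $2n$ times the weights, where $n=\lfloor cb/\log b\rfloor$. With probability tending to one, these contain $n$ draws from $P$. For each $j$, the total count in the two cells with $y=\sigma$ is sufficient, and its mean is at most $\lambda:=68d^2n/m$.

By [5, Lemma 3], two Poisson mixtures with means in $[0,\lambda]$ and $d>2e\lambda$ matching moments are within $(2e\lambda/d)^d$ in total variation. For small $c$, the two experiments are therefore within $m2^{-d}\to0$, and the bound follows. ∎

## IV. INDEPENDENCE TESTING

For deciding whether MI vanishes, the saving is polynomial in $b$ and its order can be determined for general bases. In this section, $C$ and $c$ denote absolute constants that may change from line to line.

*Theorem 3:* (a) For every basis and every $n$ there is a test that rejects with probability at most $0.1$ whenever $X$ and $Y$ are independent. It rejects with probability at least $0.9$ for every $P\in\mathcal P(\varphi)$ with $w\le\eta$ and

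$$I\ge C\eta^2b^{4/5}/n .$$

(b) For all large $b$ there is a basis with the following property. If $0<\delta\le\log2$ and $n\le cb^{4/5}/\delta$, then no test of independence with level $0.1$ has power $0.9$ against all $P\in\mathcal P(\varphi)$ with $w\le2$ and $I\ge\delta$.

**Construction of the Test:** Write $f:=w-1$ and $D:=nE_Qf^2$. Then $D\ge nI$, because $\log w\le w-1$. If $w\le\eta$, then $\eta\ge1$ and $|f|\le\eta$.

*Lemma 2:* From two $Q$-samples of size $n$ one can construct an $\ell^2$-valued map $\Phi$ with $E\|\Phi(z)\|^2\le Cb/n$ for an independent $z\sim Q$. If $P\in\mathcal P(\varphi)$ and $w\le\eta$, then $f=\langle\theta,\Phi\rangle$ almost everywhere, for some $\theta$ with $E\|\theta\|^2\le D+C\eta^2b$.

*Proof:* Let $\bar\varphi:=(1,\varphi)$, and form $\Gamma:=\sum_i\bar\varphi(z_i)\bar\varphi(z_i)^\top$ from the first sample. Let $\dagger$ denote the pseudo-inverse. Set $\lambda(z):=\bar\varphi(z)^\top\Gamma^\dagger\bar\varphi(z)$ if $\bar\varphi(z)$ is in the range of $\Gamma$, and $\lambda(z):=\infty$ otherwise.

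The leverage of $z$ among the $n+1$ points is $\lambda/(1+\lambda)$, and the leverages sum to at most $b+1$. By exchangeability,

$$E\min(\lambda(z),1)\le2(b+1)/n. \tag{10}$$

Let $\Omega:=\{\lambda>1\}$. On $\Omega^c$, use the features $(\Gamma^\dagger)^{1/2}\bar\varphi$, whose squared norm is $\lambda$. If $f=\beta\cdot\bar\varphi$, their coefficient vector is $\Gamma^{1/2}\beta$. Its squared norm is $\sum_if(z_i)^2$, which has mean $D$.

On $\Omega$, apply Lemma 1 twice, with $p=2$ and the second sample. Use the basis $(\varphi_l1_\Omega)_l$ to represent $w1_\Omega$, and the one-element basis $1_\Omega$ to represent $1_\Omega$. By (10), the coefficients have expected squared norm at most $C\eta^2(nEQ(\Omega)+b)\le C\eta^2b$. Concatenating the three feature maps proves the lemma. ∎

*Proof of Theorem 3(a):* Truncate and rescale the features:

$$\Psi:=b^{-1/10}\,\Phi\,1\{\|\Phi\|^2\le b^{1/5}\}.$$

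Then $\|\Psi\|\le1$ and $E\|\Psi(z)\|^2\le Cb^{4/5}/n$. From a third $Q$-sample, form

$$A:=\mathrm{Id}+\sum_i\Psi(z_i)\Psi(z_i)^\top,\qquad\Xi:=A^{-1/2}\Psi .$$

With fresh draws $z_i^P\sim P$ and $z_i^Q\sim Q$, let $U:=\sum_{i\le n}(\Xi(z_i^P)-\Xi(z_i^Q))$. Compute $U'$ in the same way from further fresh draws. The test rejects when

$$\langle U,U'\rangle>C_0b^{2/5}.$$

*Noise.* Let $\Sigma:=E_Q\Xi\Xi^\top$. We first show that its Hilbert–Schmidt norm satisfies

$$E\|\Sigma\|_{\rm HS}^2\le Cb^{4/5}/n^2. \tag{11}$$

Add two independent points $z,z'\sim Q$ to the third sample, and write $\Psi_i$ for the $n+2$ feature vectors. Define

$$H_{ij}:=\Psi_i^\top\Big(\mathrm{Id}+\sum_k\Psi_k\Psi_k^\top\Big)^{-1}\Psi_j .$$

Since $0\preceq H\preceq\mathrm{Id}$, we have $\sum_{i,j}H_{ij}^2\le\operatorname{tr}H\le\sum_i\|\Psi_i\|^2$. By exchangeability, each off-diagonal entry has second moment at most $Cb^{4/5}/n^2$.

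Let $\mathcal K$ be the $2\times2$ Gram matrix of $\Xi(z)$ and $\Xi(z')$. By the Woodbury identity, the corresponding block of $H$ is $\mathrm{Id}-(\mathrm{Id}+\mathcal K)^{-1}$. Its off-diagonal entry is $\mathcal K_{12}/\det(\mathrm{Id}+\mathcal K)$, and the determinant is at most 4. Since $E\mathcal K_{12}^2=E\|\Sigma\|_{\rm HS}^2$, (11) follows.

Given the three pilot samples, $U$ has mean $u:=nE_Q[f\Xi]$ and covariance at most $(\eta+1)n\Sigma$. With $\sigma:=(\eta+1)n\|\Sigma\|_{\rm HS}$, we obtain conditionally

$$E\langle U,U'\rangle=\|u\|^2,\qquad\operatorname{Var}\langle U,U'\rangle\le2\sigma\|u\|^2+\sigma^2. \tag{12}$$

Under independence, $u=0$ and we may take $\eta=1$. Then (11), (12) and Chebyshev's inequality give level $0.1$ for a large absolute constant $C_0$.

*Signal.* Let $\theta_0:=b^{1/10}\theta$ and $f_0:=\langle\theta_0,\Psi\rangle=f1\{\|\Phi\|^2\le b^{1/5}\}$. We have $\langle A^{1/2}\theta_0,u\rangle=nE_Qf_0^2$, so

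$$\|u\|^2\ge\frac{(nE_Qf_0^2)^2}{\theta_0^\top A\theta_0}.$$

By Lemma 2, the non-negative quantity $D-nE_Qf_0^2$ has mean at most $C\eta^2b^{4/5}$. Also, $\theta_0^\top A\theta_0=b^{1/5}\|\theta\|^2+\sum_if_0(z_i)^2$ has mean at most $Cb^{1/5}(D+\eta^2b)$.

Suppose $D\ge C_1\eta^2b^{4/5}$ with $C_1$ large. Markov's inequality shows that, with probability at least $0.95$, both $\sigma\le C\eta b^{2/5}$ and

$$\|u\|^2\ge\frac{cD^2}{b^{1/5}(D+\eta^2b)}\ge cC_1\eta^2b^{2/5}.$$

For large $C_1$, (12) makes the conditional rejection probability at least $0.95$ on this event. ∎

**Optimality of the Exponent:** In the following construction, two observations reveal dependence by sharing a signal symbol. We hide this event among a widely varying number of shared decoy symbols. The event has probability of order $1/M$, and it shifts counts of spread $M$ by one. Each block thus contributes squared Hellinger distance of order $M^{-4}$ and uses order $M$ symbols. This allows $n\asymp M^4$ with $b\asymp M^5$.

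*Proof of Theorem 3(b):* Let $M$ be a large integer, $B:=\lfloor c_1M^4\rfloor$ and $m:=900BM$, where $c_1$ is a small constant. The variable $X$ is a subset of $\{1,\dots,m\}$, and $Y\in\{\pm1\}$. The basis consists of $1\{x=\emptyset\}$ and the functions $1\{l\in x,\ y=\sigma\}$, padded with zeros. Take the largest $M$ with $2m+1\le b$, so that $B\asymp b^{4/5}$.

*The priors.* There are $B$ blocks. Each has two pools $S^+$ and $S^-$ of $M$ signal symbols. It also has a bundle of decoy symbols for each integer $1\le i\le\sqrt{M/2}$. The bundle sizes are independent, with

$$\Pr(U_i=u)=\binom{u+3}3q_i^4(1-q_i)^u\quad(u\ge0),\qquad q_i:=i^2/M\le\tfrac12 .$$

All pools and bundles are disjoint. Since $EU_i\le4M/i^2$, the expected total number of symbols is at most $9BM$. The total exceeds $m$ with probability at most $0.01$. Condition on this not happening, and name the symbols by a uniformly random injection into $\{1,\dots,m\}$.

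Given this structure, generate a pair as follows. Let $Y$ be uniform and put $\rho:=\delta/\log2$. With probability $1-\rho$, set $X=\emptyset$. Otherwise choose a uniform block and include each of its bundles in $X$ by a fair coin. Then add one signal symbol from that block. It is uniform on $S^+\cup S^-$ under the null and uniform on $S^Y$ under the alternative.

Under the null, $X$ and $Y$ are independent. Under the alternative, $I=\rho\log2=\delta$ and

$$w(x,y)=1\{x=\emptyset\}+2\sum_{\text{blocks}}\ \sum_{\sigma=\pm1}\ \sum_{l\in S^\sigma}1\{l\in x,\ y=\sigma\}\le2 .$$

*Reduction to counts.* Remove the conditioning on the total number of symbols, at a cost of $0.02$ in total variation. Reveal the labels, the block assignments and the coins, which have the same law under both hypotheses.

Consider a block with $j\ge1$ observations. For each nonempty set $A$ of them, let $Z_A$ count the symbols that appear in exactly those observations. Since the naming is random, the sample can be generated from these counts and the revealed variables by the same rule under both hypotheses.

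Extend the coin sequences indefinitely. Let $i(A)$ be the first bundle index included in exactly the observations of $A$, and let $i_*:=\max_Ai(A)$. Each $i(A)$ is geometric with mean $2^j$, so $Ei_*^8\le C^j$.

Suppose $i_*\le\sqrt{M/2}$, and let $\pi$ partition the observations by their signal symbols. Then

$$Z_A=U_{i(A)}+1\{A\in\pi\}+(\text{contribution of the other bundles}).$$

The indices $i(A)$ are distinct. The last term is independent noise with the same law under both hypotheses, so we may drop it when bounding the distance from above.

*One block.* Let $\nu$ be the law of the remaining vector when $\pi$ consists of singletons. Under either hypothesis, another partition occurs with probability at most $j^2/M$. Such a partition shifts at most $2j$ coordinates by $\pm1$.

Consider one coordinate, with parameter $q$. The likelihood ratios of the shifts by $+1$ and $-1$ are

$$\frac u{(u+3)(1-q)}\qquad\text{and}\qquad\frac{(1-q)(u+4)}{u+1}.$$

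The second shift also has singular mass $q^4$. Each ratio differs from 1 by at most $2q+6/(u+1)$. Moreover,

$$E(U+1)^{-2}\le q^4\sum_{u\ge0}(u+1)(1-q)^u=q^2 .$$

Each ratio is therefore within $8q$ of 1 in $L^2$.

Put $q_*:=i_*^2/M$. By independence of the coordinates, the likelihood ratio of any partition is within $(1+8q_*)^{2j}-1\le C^jq_*$ of 1 in $L^2(\nu)$. Its singular mass is at most $jq_*^4$. Now average over $\pi$ and use $(\sqrt{1+x}-1)^2\le x^2$. Under either hypothesis, the law $\mu$ of the vector satisfies

$$\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\Big(\frac{j^2}M\,C^jq_*\Big)^2+jq_*^4\le\frac{C^ji_*^8}{M^4}.$$

By the triangle inequality, the squared Hellinger distance between the two hypotheses in this block is at most $C^ji_*^8/M^4$. This bound is trivial when $i_*>\sqrt{M/2}$.

*All blocks.* The blocks are conditionally independent, so squared Hellinger distances are subadditive. If $n\rho\le B$, each $j$ is binomial with mean at most 1, and $EC^j\le e^C$. The total squared distance is then at most $CB/M^4\le Cc_1$.

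For small $c_1$, the two sample mixtures are within $0.2$ in total variation. This excludes a test with level $0.1$ and power $0.9$ whenever $n\le B\log2/\delta$. ∎

## V. NECESSITY OF THE SIGN CONSTRAINT

We now keep the basis non-negative and the ratio bounded, and allow only the coefficients to change sign.

*Theorem 4:* For every $b\ge4$ there is a basis with the following properties over the distributions for which $w\le2$ and $w=\alpha\cdot\varphi$ for some $\alpha\in\mathbb R^b$.

- If $n\le b-3$, every estimator has $\sup_PE|\widehat I-I|\ge\frac12\log2$.
- If $0<\delta\le\log2$ and $n\le(b-3)/(3\delta)$, no test of independence with level $0.1$ has power $0.9$ against all alternatives with $I\ge\delta$.

*Proof:* Let $X\in\mathbb R^{b-2}$ and $Y\in\{\pm1\}$. Use the basis $1$, $\|x\|$ and $\|x\|+yx_i$ for $i\le b-2$.

Choose a uniformly random unit vector $v$, and fix $\tau>0$. With probability $\rho$, let $X=Z+\tau Sv$, where $Z$ is standard Gaussian on $v^\perp$ and $S$ is a fair sign. Otherwise let $X=0$. Under the null, $Y$ is an independent fair sign. Under the alternative, $Y=S$. Then $I=\rho\log2$ and

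$$w=1+y\langle v,x\rangle/\tau\in\{0,1,2\}\quad\text{almost everywhere}.$$

Suppose $k\le b-3$ observations are nonzero, and stack them as the rows of $\mathbf X$. Given their sign vector $\mathbf S$, the law of $\mathbf X$ is invariant under right multiplication by orthogonal matrices. It is therefore generated by a fixed rule from

$$\mathbf X\mathbf X^\top=\mathbf W+\tau^2\mathbf S\mathbf S^\top .$$

Here $\mathbf W$ is a $k\times k$ Wishart matrix with $b-3\ge k$ degrees of freedom, so it has a density. Translation is continuous in $L^1$. As $\tau\to0$, the law of $\mathbf X$ thus converges in total variation to a limit that does not depend on $\mathbf S$. The two hypotheses become indistinguishable on $\{k\le b-3\}$.

Taking $\rho=1$ proves the first claim. For the second, take $\rho=\delta/\log2$. Markov's inequality gives $\Pr(k>b-3)\le1/2$, so the total variation distance is at most $1/2+o(1)$ as $\tau\to0$. ∎

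## VI. RELATION TO EXISTING METHODS

**Density-Ratio Methods:** MLMI [1] and the variational estimator of [2] first learn the ratio, and their analyses assume a fixed dimension or an entropy bound. The asymptotic theory of the ratio-based tests in [3], [4] concerns a fixed number of parameters. Our results differ in the following respects.

- The dimension may exceed the sample size, in which case the ratio need not be learnable.
- There is no upper bound on the basis functions and no lower bound on their means. Compare Assumption 2 of [1].
- The effect of the sign constraint is established by lower bounds for all procedures.

**Discrete Distributions:** Paninski [6] showed that entropy on $b$ symbols can be estimated from $o(b)$ samples. The order $b/\log b$ was established in [7] and refined in [5], [8]. Divergences are treated in [9], [10]. At fixed separation, independence testing in a table with $b$ cells needs order $b^{2/3}$ samples in the worst case [11]. These results rely on disjoint cells, and Theorem 3 shows that their testing exponent fails for overlapping bases.

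We borrow several tools from this literature. Step 1 of Proposition 1 is the flattening device of [11]. Signed weights that compensate for unseen symbols go back to Good and Toulmin and were developed in [12], [13]. The MI lower bound in Theorem 2 is an application of the method of [5].

**Estimating Learnability:** Kong and Valiant [14] estimate the explained variance of a linear model from sublinearly many samples, under moment conditions and bounds on the conditioning or the coefficient norm. Without such bounds, linearly many samples are needed [14], [15], and Theorem 4 adapts this obstruction to MI. Theorem 1 concerns a non-quadratic functional and assumes nothing about conditioning. Its recursive learner follows the local simulation principle of [16], with conditional samples replaced by signed measures. The search for an empty range of scales is the pigeonhole argument familiar from regularity lemmas.

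**Kernel Tests and Non-Negative Regression:** Our test statistic is a regularized kernel two-sample statistic in the sense of [17], [18]. The additions are the data-built features, the truncation at $b^{1/5}$, and the matching lower bound. Regularization by sign constraints is also known in sparse regression, under conditions on the design [19]. No sparsity is assumed here.

## VII. CONCLUSIONS

In a correctly specified non-negative density-ratio model with a logarithmic moment bound, MI can be estimated from $o(b)$ samples, whatever the basis and marginals. For bounded ratios, the worst-case cost of detecting MI of size $\delta\le\log2$ is $\Theta(b^{4/5}/\delta)$. Both savings can disappear when negative coefficients are allowed.

We determined the order $b/\log b$ for estimation only for normalized bases with bounded coefficients. For general bases, the exact order between $b/\log b$ and $o(b)$ remains open, as does the existence of a computationally efficient sublinear-sample estimator.

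## REFERENCES

[1] T. Suzuki, M. Sugiyama, and T. Tanaka, "Mutual information approximation via maximum likelihood estimation of density ratio," *Proc. ISIT*, 2009.

[2] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, 2010.

[3] T. Kanamori, T. Suzuki, and M. Sugiyama, "f-divergence estimation and two-sample homogeneity test under semiparametric density-ratio models," arXiv:1010.4945.

[4] A. Keziou and P. Regnault, "Semiparametric estimation of mutual information and related criteria: optimal test of independence," arXiv:1508.04671.

[5] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[6] L. Paninski, "Estimating entropy on m bins given fewer than m samples," *IEEE Trans. Inf. Theory*, 2004.

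[7] G. Valiant and P. Valiant, "Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs," *Proc. STOC*, 2011.

[8] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, 2015.

[9] Y. Han, J. Jiao, and T. Weissman, "Minimax rate-optimal estimation of divergences between discrete distributions," arXiv:1605.09124.

[10] Y. Bu, S. Zou, Y. Liang, and V. V. Veeravalli, "Estimation of KL divergence: optimal minimax rate," arXiv:1607.02653.

[11] I. Diakonikolas and D. M. Kane, "A new approach for testing properties of discrete distributions," *Proc. FOCS*, 2016.

[12] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci. USA*, 2016.

[13] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

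[14] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *Proc. NeurIPS*, 2018.

[15] N. Verzelen and E. Gassiat, "Adaptive estimation of high-dimensional signal-to-noise ratios," *Bernoulli*, 2018.

[16] M. Parnas and D. Ron, "Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms," *Theoret. Comput. Sci.*, 2007.

[17] Z. Harchaoui, F. Bach, and E. Moulines, "Testing for homogeneity with kernel Fisher discriminant analysis," *Proc. NIPS*, 2007.

[18] O. Hagrass, B. K. Sriperumbudur, and B. Li, "Spectral regularized kernel two-sample tests," *Ann. Statist.*, 2024.

[19] M. Slawski and M. Hein, "Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization," *Electron. J. Statist.*, 2013.
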